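\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Nr}{N_{\mathrm{rand}}}
\newcommand{\Nd}{N_{\mathrm{det}}}

\begin{document}

\title{Two-sided approximation of the projected reachable set of controlled biochemical networks}
\author{Claude}
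\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which moments of a stochastic reaction network can be produced by an external signal that switches among $I$ values on $K$ given time intervals? Assuming that a finite state projection loses probability at most $\varepsilon$, Parise, Valcher and Lygeros enclose the reachable conditional moments in a convex set, computed by mixed integer programming. Under the same assumption, we approximate the reachable set itself, which need not be convex. For a fixed number of outputs scaled to $[0,1]$ and any tolerance $\eta$, we construct a list of signals and an outer approximation whose points are all within $\varepsilon+\eta$ of the output of a listed signal. The algorithm is randomized. Its running time is $\exp(O(\Lambda^2\log^2 I/\eta^2))$ times a polynomial in the size of the projected system, where $\Lambda\ge1$ bounds the horizon times the total propensity of the controlled reactions on the retained states. The number of intervals, the number of states and the uncontrolled rates enter only the polynomial factor. A slower deterministic version is also given. Finally, we show that for ON--OFF signals the exponent $(\Lambda/\eta)^2$ cannot be replaced by a smaller power, unless 3-SAT with $m$ clauses can be solved in randomized time $\exp(O(m^{1-c}))$ for some $c>0$.
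\end{abstract}

\section{Introduction}

Light and chemical inducers can be used to change selected reaction rates inside living cells. The response of each cell is random, so the effect of a signal on a population is described by statistics such as the mean and the second moment of a protein count. The values that these statistics can take at a time $T$, as the signal varies, form the projected reachable set of the network.

Parise, Valcher and Lygeros \cite{PVL} gave a method to bound this set for arbitrary propensities. They restrict the chemical master equation to a finite set of states $J$ and compute supporting hyperplanes for the resulting switched system by mixed integer linear programs (MILPs). Their main theorem \cite[Theorem~3]{PVL} states that shifting these hyperplanes by an explicit amount gives an outer approximation of the reachable moments, conditioned on $J$.

Two difficulties remain. The approximation is convex, and so it can stay far from the reachable set however large $J$ is (Example~\ref{ex:poisson}). Moreover, the MILPs search over $I^K$ signals, where $I$ is the number of input values and $K$ the number of time intervals, and no worst case bound better than enumeration is given. This leads to the following question.
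\begin{center}
\textit{``Can the reachable set itself be approximated, from both sides, at a cost that is polynomial in the number of intervals and in the size of the system?''}
\end{center}

We show that the answer is governed by the \emph{control budget} $\Lambda\ge1$, a bound on $T$ times the total propensity of the controlled reactions in $J$. A cell can be simulated so that it consults the signal only at the rings of a Poisson clock, $\Lambda$ times on average. Hence every output is the expected value of a function of a small random sample of the signal, however fast or complicated the rest of the network is. For a fixed number of outputs, scaled to $[0,1]$ on $J$, and a projection that loses mass at most $\varepsilon$, we obtain the following results.
\begin{enumerate}
\item We construct inner and outer approximations at Hausdorff distance at most $\varepsilon+\eta$ from each other. The inner one is specified by explicit signals. For small $\eta$ the outer one is contained in that of \cite{PVL} (Theorem~\ref{thm:main}).
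\item They are computed, with high probability, in time $\exp(O(\Lambda^2\log^2I/\eta^2))$ times a polynomial in the size of the data. A deterministic version runs in polynomial time for fixed $\Lambda$, $I$ and $\eta$. A third version uses only stochastic simulation and never lists the states in $J$ (Theorem~\ref{thm:main}).
\item For $I=2$ the power $2$ of $\Lambda/\eta$ is optimal, unless 3-SAT with $m$ clauses has a randomized algorithm with running time $\exp(O(m^{1-c}))$ for some $c>0$. This holds already for a single hyperplane and a single controlled reaction of order zero (Theorem~\ref{thm:hard}).
\end{enumerate}
We also treat general switched affine systems, inputs without prescribed switching instants, and target probabilities for single cells. Our bounds concern worst case complexity. The constants are large, and for small $K$ enumeration is faster.

\subsubsection*{Comparison with the literature}
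The closest work is \cite{PVL}, which builds on the finite state projection (FSP) of \cite{MK}. When the moment equations are linear, the reachable set is convex and two-sided approximations are available \cite{PVL15}. Lakatos and Stumpf \cite{LS} compute reachable ranges of means and variances in the presence of parameter uncertainty. Certified bounds on transient moments of uncontrolled networks are derived, for example, in \cite{IH}. Wu and He \cite{WH} give an exact dynamic program for optimal switching and prove NP-hardness for two stochastic matrices. One can shorten an enumeration by coarsening the time grid, see \cite{PV}, but the usual error estimates involve the norm of the whole generator. The uncontrolled rates then appear in the exponent of the running time.

Our techniques come from the approximation of dense constraint satisfaction problems. Guessing a solution on a random sample is the exhaustive sampling method of \cite{AKK}. For constant arity it gives additive approximations of a maximum with a factor $\exp(O(\eta^{-2}))$ in the running time \cite{MS,Yar}. A quadratic dependence on the arity arises in the correlation rounding of \cite{MR}, where the number of variables is in the base of the exponential. Polynomials of fixed degree are treated in \cite{BCCF}. Our potential argument follows weak regularity and boosting \cite{FK,TTV}, with multiplicative updates \cite{AHK}, and our rounding is the method of conditional expectations \cite{Rag}. The step that gives the exponent $\Lambda^2$ is Proposition~\ref{prop:direction}, which produces search directions whose variance does not grow with $\Lambda$. The lower bound combines the birthday repetition idea of \cite{AIM} with a random embedding of $\ell_2$ into $\ell_1$, in the spirit of \cite{FLM}. For free games, a conditional lower bound with nearly quadratic dependence on the inverse accuracy is due to Golowich \cite{Gol}.

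\subsubsection*{Outline}
Section~\ref{sec:tools} introduces sampled maps. Section~\ref{sec:covers} approximates their images and applies the result to switched affine systems. Section~\ref{sec:networks} describes the networks, and Section~\ref{sec:reach} proves the main theorem. Single cells are considered in Section~\ref{sec:single} and the lower bound in Section~\ref{sec:hard}.

\subsubsection*{Notation}
We write $[K]=\{1,\dots,K\}$, $\delta_i$ for the point mass at $i$, $e_j$ for a coordinate vector, $\one$ for the all-ones vector and $\Var$ for variance. Sums of sets are Minkowski sums, and Hausdorff distances refer to $\|\cdot\|_\infty$. The number $d$ of outputs is fixed. Throughout, $I\ge2$, $\Lambda\ge1$ and $\eta,\beta\in(0,1)$. We set
\begin{align*}
\Nr&:=\exp\big(C\Lambda^2\log^2I/\eta^2\big),\\
\Nd&:=(KI)^{C\Lambda(\Lambda+\log(1/\eta))\log I/\eta^2},
\end{align*}
where $C$ depends only on $d$ and may increase from one statement to the next. Data given to an algorithm are rational, and $n$ is their total binary length.

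\section{Reachability tools}\label{sec:tools}

\subsection{Sampled maps and covers}

Let $g:\{0,\dots,I\}^K\to[0,1]^d$. For probability vectors $\mu_1,\dots,\mu_K$ on $\{0,\dots,I\}$ define
\[
\Phi(\mu):=\E[g(X)],\qquad X_k\sim\mu_k\ \text{independent}.
\]
This map is multilinear in $\mu_1,\dots,\mu_K$. We write $\Phi(\mu;k\to\mu')$ for its value when $\mu_k$ is replaced by a possibly signed vector $\mu'$.

A \emph{relaxed signal} is a tuple $w=(w_1,\dots,w_K)$ of probability vectors on $[I]$. We identify a signal $\sigma\in[I]^K$ with $(\delta_{\sigma_1},\dots,\delta_{\sigma_K})$.

\begin{definition}[Sampled map]
Let $p\in[0,1]^K$ satisfy $\sum_kp_k\le\Lambda$. The associated sampled map with budget $\Lambda$ is
\[
f(w):=\Phi\big(((1-p_k)\delta_0+p_kw_k)_{k\in[K]}\big).
\]
A list $\cL\subseteq[I]^K$ is an $\eta$-cover of $f$ if for every $\sigma\in[I]^K$ there is $\sigma'\in\cL$ with $\|f(\sigma)-f(\sigma')\|_\infty\le\eta$.
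\end{definition}

Thus $g$ sees the $k$th entry of the signal with probability $p_k$, and otherwise sees the blank symbol $0$. We use the term cover in the same sense for any other map on $[I]^K$.

Our algorithms access $g$ through \emph{$\zeta$-evaluations}, where $0\le\zeta\le1$. These are calls to a routine that returns $\Phi(\mu)$ with error at most $\zeta$ in each coordinate. The routine is either deterministic or uses fresh randomness in each call.

\subsection{Rounding a relaxed signal}

When the $p_k$ are small, it suffices to search among relaxed signals.

\begin{proposition}[Rounding]\label{prop:round}
Given a relaxed signal $w$, one can find, with $KI+1$ $\zeta$-evaluations, a signal $\sigma'$ such that
\[
\textstyle\|f(\sigma')-f(w)\|_2^2\le d\sum_kp_k^2+16dK\zeta .
\]
\end{proposition}

\begin{proof}
We replace the entries of $w$ by point masses, one at a time. Let $v$ be the difference between the current value of $f$ and $f(w)$ before step $k$. Replacing $w_k$ by $\delta_i$ adds a vector $v_i$ with $\|v_i\|_\infty\le p_k$, and $\sum_iw_k(i)v_i=0$ by multilinearity. Hence
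\[
\min_i\|v+v_i\|_2^2\le\sum_iw_k(i)\|v+v_i\|_2^2\le\|v\|_2^2+dp_k^2 .
\]
Each vector $v+v_i$ lies in $[-1,1]^d$ and is known within $2\zeta$ in each coordinate, so its squared norm is known within $8d\zeta$. Choosing the smallest estimate loses at most $16d\zeta$. Summing over $k$ proves the claim.
\end{proof}

\subsection{Directions towards an unknown signal}

In this subsection all $p_k\le1/2$. We show how to move a relaxed signal $w$ towards a signal $\sigma$ of which only a few entries are known.

A \emph{hint} is a tuple $(a,t,\cK,\pi)$ with $a\in\{\pm e_1,\dots,\pm e_d\}$, $t\in(0,1]$, $\cK\subseteq[K]$ and $\pi\in[I]^{\cK}$. Given $w$ and a hint, put $s:=1-t^2$ and
\begin{equation}\label{eq:nu}
\nu_k:=\begin{cases}\delta_{\pi_k},&k\in\cK,\\[1mm]
\dfrac{(1-p_k)\delta_0+t^2p_kw_k}{1-sp_k},&k\notin\cK.\end{cases}
\end{equation}
These are probability vectors. For $k\notin\cK$ and $i\in[I]$ define
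\begin{equation}\label{eq:H}
H_k(i):=\frac{2t}{1-sp_k}\,a^\top\Phi(\nu;k\to\delta_i-w_k),
\end{equation}
and set $H_k:=0$ for $k\in\cK$.

Let $M:=\lceil80\Lambda^2/\eta\rceil$. A \emph{random pair} $(t,\cK)$ is drawn as follows: $t$ is uniform on $\{1/M,2/M,\dots,1\}$ and, given $t$, each $k$ belongs to $\cK$ independently with probability $sp_k$. This distribution depends on neither $w$ nor $\sigma$.

\begin{proposition}[Search directions]\label{prop:direction}
For every hint, $|H_k(i)|\le4$, $\sum_iw_k(i)H_k(i)=0$, and
\begin{equation}\label{eq:var}
\textstyle\sum_kp_k\sum_iw_k(i)H_k(i)^2\le2 .
\end{equation}
Moreover, fix $\sigma$ and $a$, draw a random pair $(t,\cK)$, and let $\pi=\sigma|_{\cK}$. Then $\Gamma:=\sum_kp_kH_k(\sigma_k)$ satisfies
\begin{equation}\label{eq:mean}
\E[\Gamma]\ge a^\top(f(\sigma)-f(w))-\eta/16 .
\end{equation}
\end{proposition}

\begin{proof}
The function $a^\top g$ takes values in an interval of length one. Together with $1-sp_k\ge1/2$ and multilinearity, this gives the first two claims.

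Let $Y=a^\top g(X)$, with independent $X_k\sim\nu_k$. The variables $\E[Y|X_k]-\E[Y]$ are the projections of $Y-\E[Y]$ onto mutually orthogonal subspaces. By Bessel's inequality,
\[
\textstyle\sum_k\Var\big[\E[Y|X_k]\big]\le\Var[Y]\le1/4 .
\]
For $k\notin\cK$ put $G_k(i)=a^\top\Phi(\nu;k\to\delta_i)$. Dropping the outcome $X_k=0$, and using that a mean minimizes the mean square deviation, we get
\begin{align*}
\Var\big[\E[Y|X_k]\big]
&\ge\frac{t^2p_k}{1-sp_k}\sum_iw_k(i)\big(G_k(i)-\E[Y]\big)^2\\
&\ge\frac{(1-sp_k)p_k}{4}\sum_iw_k(i)H_k(i)^2 .
\end{align*}
The last prefactor is at least $p_k/8$, which proves \eqref{eq:var}.

For \eqref{eq:mean}, let $\varphi(s):=a^\top\Phi(\mu(s))$, where
\[
\mu_k(s):=(1-p_k)\delta_0+p_k\big((1-s)w_k+s\delta_{\sigma_k}\big).
\]
Then $\varphi(1)-\varphi(0)=a^\top(f(\sigma)-f(w))$ and
\[
\textstyle\varphi'(s)=\sum_kp_k\,a^\top\Phi(\mu(s);k\to\delta_{\sigma_k}-w_k).
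\]
In particular $|\varphi'|\le\Lambda$ on $[0,1]$, and a second differentiation gives $|\varphi''|\le2\Lambda^2$.

Given $t$, the random vectors $\nu_j$ in \eqref{eq:nu} are independent and have means $\mu_j(s)$. The event $k\notin\cK$ has probability $1-sp_k$ and is independent of $(\nu_j)_{j\ne k}$. Therefore, by \eqref{eq:H} and multilinearity,
\[
\E[\Gamma\mid t]=2t\,\varphi'(1-t^2)=:\psi(t).
\]
Now $\int_0^1\psi=\varphi(1)-\varphi(0)$ and $|\psi'|\le2\Lambda+8\Lambda^2\le10\Lambda^2$. The average of $\psi$ over the grid thus differs from its integral by at most $5\Lambda^2/M\le\eta/16$.
\end{proof}

The pointwise bound on $H$ would give only $16\Lambda$ in \eqref{eq:var}, and this would lead to $\Lambda^3$ in the exponent of the running time.

\section{Computing the covers}\label{sec:covers}

\subsection{General sampled maps}

\begin{theorem}[Covers of sampled maps]\label{thm:cover}
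Let $f$ be a sampled map with budget $\Lambda$ and set $\zeta:=\eta^2/(256dK\Lambda)$. An $\eta$-cover of $f$ can be computed
\begin{enumerate}
\item with probability at least $1-\beta$, using at most $\Nr\poly(K)\log(2/\beta)$ operations and $\zeta$-evaluations;
\item with certainty, using at most $\Nd$ operations and $\zeta$-evaluations.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Large probabilities.} Let $\theta:=\eta^2/(8d\Lambda)$. At most $\Lambda/\theta$ indices have $p_k>\theta$. We enumerate the values of the signal at these indices. This costs a factor at most $I^{8d\Lambda^2/\eta^2}$, which both bounds allow. For each choice, averaging $g$ over the corresponding $X_k$ gives a sampled map in the remaining indices, whose evaluations are evaluations of the original $\Phi$.

We may therefore assume that all $p_k\le\theta\le1/2$. By Proposition~\ref{prop:round}, any relaxed signal can then be rounded with error at most
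\[
(d\theta\Lambda+16dK\zeta)^{1/2}\le\eta/2 .
\]
Call $w$ \emph{close} to $\sigma$ if $\|f(w)-f(\sigma)\|_\infty\le\eta/2$. It remains to generate a family of relaxed signals that contains one close to each $\sigma$.

\emph{One update.} Put $\kappa:=\eta/16$. Given $w$ with positive entries and a hint, the evaluations give an array $\hat H$ with $|\hat H_k(i)-H_k(i)|\le8\zeta$. Define
\begin{equation}\label{eq:update}
w_k^+(i):=\frac{w_k(i)e^{\kappa\hat H_k(i)}}{\sum_jw_k(j)e^{\kappa\hat H_k(j)}} .
\end{equation}
For the analysis, fix $\sigma$ and consider the potential
\[
\textstyle\Psi(w):=-\sum_kp_k\log w_k(\sigma_k)\ge0 .
\]
Replacing $\hat H$ by $H$ in \eqref{eq:update} changes each $\log w_k^+(i)$ by at most $16\kappa\zeta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $H_k$ has mean zero under $w_k$,
\[
\textstyle\log\sum_jw_k(j)e^{\kappa H_k(j)}\le\kappa^2\sum_jw_k(j)H_k(j)^2 .
\]
With \eqref{eq:var} this yields
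\begin{equation}\label{eq:drop}
\Psi(w)-\Psi(w^+)\ge\kappa(\Gamma-2\kappa-16\zeta\Lambda)\ge\kappa\Big(\Gamma-\frac{3\eta}{16}\Big).
\end{equation}

Suppose that $w$ is not close to $\sigma$. Choose $a$ to maximize $a^\top(f(\sigma)-f(w))$, with a fixed rule for ties, draw a random pair, and take $\pi=\sigma|_{\cK}$. By \eqref{eq:mean}, $\E[\Gamma]\ge7\eta/16$. By \eqref{eq:drop}, the expected decrease of $\Psi$ is at least $\eta^2/64$.

Both algorithms start from the uniform relaxed signal $w^0$, for which $\Psi(w^0)\le\Lambda\log I$, and perform
\[
R:=\lceil256\Lambda\log I/\eta^2\rceil
\]
updates along each of a family of hint sequences.

\emph{The randomized algorithm.} In one trial, draw $R$ independent random pairs $(t_r,\cK_r)$. Abandon the trial if $\sum_r|\cK_r|>4R\Lambda$. By Markov's inequality this has probability at most $1/4$. Otherwise, run the updates for all choices of $(a_r,\pi_r)_{r\le R}$ and keep all iterates. The number of choices is at most $(2d)^RI^{4R\Lambda}\le\Nr$.

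Fix $\sigma$ and follow the branch in which $a_r$ and $\pi_r$ are chosen as above. We define this branch whether or not the trial is abandoned. Its iterates $w^0,\dots,w^{r-1}$ and the vector $a_r$ are independent of $(t_r,\cK_r)$. Let $\mathcal E_r$ be the event that none of $w^0,\dots,w^{r-1}$ is close to $\sigma$. Summing the decreases of $\Psi$ up to the first close iterate, or up to step $R$, gives
\[
\Lambda\log I\ge\frac{\eta^2}{64}\sum_{r=1}^R\Prob[\mathcal E_r]\ge\frac{\eta^2R}{64}\,\Prob[\mathcal E_R].
\]
Thus $\Prob[\mathcal E_R]\le1/4$, and a trial produces an iterate close to $\sigma$ with probability at least $1/2$. We perform $\lceil\log_2(I^K/\beta)\rceil$ independent trials, where $K$ is the original number of indices. A union bound over all signals proves 1).

\emph{The deterministic algorithm.} Let $m:=\lceil2\Lambda+\log_2(64\Lambda/\eta)\rceil$. For a random pair,
\[
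\Prob[|\cK|>m]\le2^{-m}\E[2^{|\cK|}]\le2^{-m}e^\Lambda\le\eta/(64\Lambda).
\]
Since $|\Gamma|\le4\Lambda$, these outcomes contribute at most $\eta/16$ to $\E[\Gamma]$. If $w$ is not close to $\sigma$, some hint with $|\cK|\le m$ and $t$ in the grid therefore has $\Gamma\ge6\eta/16$. By \eqref{eq:drop}, it decreases $\Psi$ by at least $3\eta^2/256$. This cannot happen $R$ times in a row starting from $w^0$.

Hence it suffices to try all sequences of $R$ such hints. There are at most $(2dM(KI+1)^m)^R$ of them. As $M\le4^m$ and $m=O(\Lambda+\log(1/\eta))$, this proves 2).
\end{proof}

\begin{remark}
Exact real arithmetic is not needed. The proof allows any array $\hat H$ within $8\zeta$ of $H$, and $\Phi$ is $1$-Lipschitz in each argument for the $\ell_1$ norm. One can store the unnormalized logarithms of the weights exactly, as sums of rounded increments, and compute the other quantities with error inverse polynomial in $KI\Lambda/\eta$.
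\end{remark}

\subsection{Switched affine systems}

Fix instants $0=t_0<\dots<t_K=T$ and put $h_k:=t_k-t_{k-1}$. A switched affine system becomes linear when a constant coordinate is appended to its state. We therefore consider
\begin{equation}\label{eq:switched}
\dot x(t)=A_{\sigma_k}x(t),\quad t\in[t_{k-1},t_k),\qquad x(0)=x_0,
\end{equation}
with output $Lx(T;\sigma)\in\R^d$. Let $\|\cdot\|$ be the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm, or the matrix norm it induces. We scale the data so that $\|x_0\|\le1$ and $\|Lx\|_\infty\le\|x\|$ for all $x$.

\begin{theorem}[Covers for switched systems]\label{thm:switched}
Suppose that a matrix $A_0$ and a number $\omega\in\R$ are given, with
\[
\|e^{A_0t}\|\le e^{\omega t}\quad(t\ge0),\qquad T\max_{i\in[I]}\|A_i-A_0\|\le\Lambda .
\]
Then an $\eta e^{\omega T+\Lambda}$-cover of $\sigma\mapsto Lx(T;\sigma)$ can be computed with probability at least $1-\beta$ in time $\Nr\poly(n)\log(2/\beta)$, and deterministically in time $\Nd\poly(n)$.
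\end{theorem}

\begin{proof}
Put $\lambda:=\Lambda/T$ and $p_k:=\min\{1,\lambda h_k\}$. Then $\sum_kp_k\le\Lambda$ and $1-p_k\le e^{-\lambda h_k}$. For $i\in[I]$ define
\begin{equation}\label{eq:split}
\begin{gathered}
E_i^k:=e^{-(\omega+\lambda)h_k}e^{A_ih_k},\qquad D_0^k:=e^{-\omega h_k}e^{A_0h_k},\\
D_i^k:=\big(E_i^k-(1-p_k)D_0^k\big)/p_k .
\end{gathered}
\end{equation}
In the variation of constants series for $e^{A_ih}$ around $A_0$, the term of order $j$ has norm at most $e^{\omega h}(\lambda h)^j/j!$. Hence
\[
\|E_i^k-e^{-\lambda h_k}D_0^k\|\le1-e^{-\lambda h_k}.
\]
Since $\|D_0^k\|\le1$, the triangle inequality gives $\|E_i^k-(1-p_k)D_0^k\|\le p_k$, that is, $\|D_i^k\|\le1$. Consequently
\[
g(X):=\tfrac12\big(\one+LD^K_{X_K}\cdots D^1_{X_1}x_0\big)
\]
takes values in $[0,1]^d$. By \eqref{eq:split}, its sampled map is
\[
f(\sigma)=\tfrac12\big(\one+e^{-\omega T-\Lambda}Lx(T;\sigma)\big).
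\]

To evaluate $\Phi(\mu)$, one multiplies the $K$ contractions $\sum_{i=0}^I\mu_k(i)D_i^k$. The matrices $E_i^k$ and $D_0^k$ belong to contraction semigroups, so scaling and squaring computes them in time polynomial in $n$ and in the number of bits required. The division by $p_k$ costs only $\poly(n)$ additional bits. Theorem~\ref{thm:cover}, with tolerance $\eta/2$, completes the proof.
\end{proof}

For the master equation we will be able to choose $\omega T=-\Lambda$, so that the factor $e^{\omega T+\Lambda}$ disappears.

\section{Controlled stochastic biochemical reaction networks}\label{sec:networks}

Let $Z(t)\in\N^S$ be the vector of copy numbers of $S$ species, with a given initial distribution. Each reaction $r$ has a propensity $\alpha_r(z)\ge0$ of arbitrary form. Reactions in a set $\mathcal C$ are controlled and fire at rate $u_r(t)\alpha_r(z)$. The others fire at rate $\alpha_r(z)$. We take the process to be nonexplosive, as is implicit in \cite{PVL}. The two assumptions below correspond to Assumptions~3 and~4 of that paper.

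\begin{assumption}\label{ass:input}
The input takes values in a finite set $\mathcal U=\{u^1,\dots,u^I\}$ of nonnegative vectors. It equals $u^{\sigma_k}$ on $[t_{k-1},t_k)$, where the instants are fixed and $\sigma\in[I]^K$ is free.
\end{assumption}

\subsection{The finite state projection}

Let $J\subset\N^S$ be finite. For $z\in J$, let $\bar P_z(t;\sigma)$ be the probability that $Z(t)=z$ and that the path has stayed in $J$ on $[0,t]$. This vector solves the FSP equation \cite{MK,PVL}
\begin{equation}\label{eq:fsp}
\dot{\bar P}=F(u(t))\bar P,\qquad F(u)=\sum_{r\notin\mathcal C}F^{(r)}+\sum_{r\in\mathcal C}u_rF^{(r)} .
\end{equation}
Column $z$ of $F^{(r)}$ has the entry $-\alpha_r(z)$ on the diagonal, and the entry $\alpha_r(z)$ in the row of the state produced by $r$, if that state is in $J$. The propagators of \eqref{eq:fsp} are nonnegative contractions in $\ell_1$.

\begin{assumption}\label{ass:fsp}
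There is $\varepsilon\in(0,1)$ such that $\one^\top\bar P(T;\sigma)\ge1-\varepsilon$ for all $\sigma\in[I]^K$.
\end{assumption}

The statistics of interest are specified by a function $l:\N^S\to\R^d_{\ge0}$, such as $l(z)=(z_1,z_1^2)$. We rescale its coordinates so that $l(J)\subseteq[0,1]^d$. The conditional and the truncated outputs are
\begin{align*}
y(\sigma)&:=\E[l(Z(T))\mid Z(T)\in J],\\
\bar y(\sigma)&:=\textstyle\sum_{z\in J}l(z)\bar P_z(T;\sigma).
\end{align*}
As in \cite[Theorem~3]{PVL}, the set to be approximated is
\[
\cR:=\{y(\sigma)\mid\sigma\in[I]^K\}.
\]

\begin{proposition}[Truncation error]\label{prop:trunc}
Let $\cQ:=\conv(\{0\}\cup l(J))\subseteq[0,1]^d$. Under Assumptions~\ref{ass:input} and~\ref{ass:fsp}, $y(\sigma)-\bar y(\sigma)\in\varepsilon\cQ$ for all $\sigma$.
\end{proposition}

\begin{proof}
For $z\in J$ we have
\[
\bar P_z(T;\sigma)\le\Prob[Z(T)=z]\le\Prob[Z(T)=z\mid Z(T)\in J].
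\]
So $y(\sigma)-\bar y(\sigma)$ is a combination of the vectors $l(z)$ with nonnegative coefficients. These sum to $1-\one^\top\bar P(T;\sigma)\le\varepsilon$.
\end{proof}

The next example shows an error of the hyperplane method that does not come from truncation.

\begin{example}[Controlled production]\label{ex:poisson}
Consider the single reaction $\emptyset\to Z$ at rate $\lambda u(t)$, with $u\in\{0,1\}$ and $Z(0)=0$. Put $\Lambda=\lambda T$. Under every signal $Z(T)$ is Poisson, so the unscaled pair $(\E[Z(T)],\E[Z(T)^2])$ lies on the parabola $\{(v,v+v^2)\}$. The constant signals give $v=0$ and $v=\Lambda$. Any convex set containing these two points contains their midpoint, which has mean $\Lambda/2$ and variance $\Lambda/2+\Lambda^2/4$. Every reachable point, however, has variance equal to its mean. The conditional moments converge to the true ones as $J$ increases to $\N$, so enlarging $J$ does not remove the discrepancy.
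\end{example}

\subsection{The control budget}

\begin{definition}[Control budget]
The control budget of the network on $J$ is
\begin{equation}\label{eq:budget}
\Lambda:=\max\Big\{1,\ T\max_{i\in[I],\,z\in J}\sum_{r\in\mathcal C}u_r^i\alpha_r(z)\Big\}.
\end{equation}
\end{definition}

The budget is bounded independently of $J$ when the controlled propensities are bounded. This is the case for reactions of order zero, for promoter switching and for saturating kinetics. In the saturated gene expression model of \cite[Section~VII-B]{PVL}, for instance, $\Lambda=k_rT\approx8.5$. If a controlled propensity is unbounded, as for controlled degradation, $\Lambda$ grows with $J$.

\section{Analysis of the reachable set}\label{sec:reach}

\subsection{Inner and outer approximations}

To a list of signals $\cL$ we associate the sets
\begin{align*}
\cR^{in}&:=\{y(\sigma)\mid\sigma\in\cL\},\\
\cR^{out}&:=\bigcup_{\sigma\in\cL}\big(\bar y(\sigma)+\varepsilon\cQ+[-\eta,\eta]^d\big).
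\end{align*}
The outer set is a union of translates of one polytope and involves only the finite system \eqref{eq:fsp}. The points of the inner set are specified by their signals, and Proposition~\ref{prop:trunc} locates them within $\varepsilon$.

\begin{theorem}[Two-sided approximation]\label{thm:main}
Suppose that Assumptions~\ref{ass:input} and~\ref{ass:fsp} hold, and let $\Lambda$ be as in \eqref{eq:budget}. If $\cL$ is an $\eta$-cover of $\bar y$, then
\begin{equation}\label{eq:sandwich}
\cR^{in}\subseteq\cR\subseteq\cR^{out}\subseteq\cR^{in}+[-\varepsilon-\eta,\varepsilon+\eta]^d,
\end{equation}
and for all $a\in\R^d$ and $v\in\cR^{out}$,
\begin{equation}\label{eq:support}
a^\top v\le\max_\sigma a^\top\bar y(\sigma)+\varepsilon\max_{q\in\cQ}a^\top q+\eta\|a\|_1 .
\end{equation}
Such a list can be computed in each of the following ways.
\begin{enumerate}
\item From the data of \eqref{eq:fsp} and $l|_J$, with probability at least $1-\beta$, in time $\Nr\poly(n)\log(2/\beta)$.
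\item From the same data, deterministically, in time $\Nd\poly(n)$.
\item By simulation, with probability at least $1-\beta$, in an expected number $\Nr\poly(K,1+\rho T,\log(2/\beta))$ of steps. Here $\rho$ bounds the total reaction rate on $J$ in all modes. A step is an arithmetic operation, a random draw (including one of $Z(0)$), an evaluation of the propensities or of $l$, or a test of membership in $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first inclusion in \eqref{eq:sandwich} is clear. For any $\sigma$ there is $\sigma'\in\cL$ with $\bar y(\sigma)\in\bar y(\sigma')+[-\eta,\eta]^d$, so Proposition~\ref{prop:trunc} gives the second. For the third, a point of $\cR^{out}$ differs from the corresponding $y(\sigma)$, $\sigma\in\cL$, by an element of $\varepsilon\cQ-\varepsilon\cQ+[-\eta,\eta]^d$, and $\cQ-\cQ\subseteq[-1,1]^d$. Inequality \eqref{eq:support} follows from the definition of $\cR^{out}$.

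To compute the list, put $\lambda=\Lambda/T$ and
\[
A_i:=F(u^i),\qquad A_0:=F(0)-\lambda\Id,\qquad\omega:=-\lambda .
\]
Let $x_0=\bar P(0)$ and let $L$ have the columns $l(z)$, $z\in J$. We have $\|e^{A_0t}\|_1\le e^{-\lambda t}$. By \eqref{eq:budget}, the matrix
\[
A_i-A_0=\lambda\Id+\textstyle\sum_{r\in\mathcal C}u_r^iF^{(r)}
\]
is entrywise nonnegative. Its column sums are at most $\lambda$, so $\|A_i-A_0\|_1\le\lambda$. Theorem~\ref{thm:switched} applies in the $\ell_1$ norm with $\omega T+\Lambda=0$, which proves 1) and 2).

For 3) we show that the matrices in \eqref{eq:split} are transition kernels that can be simulated. Realize mode $i$ by thinning \cite{LewS}. The uncontrolled reactions run as usual. At each ring of an independent Poisson clock of rate $\lambda$, reaction $r\in\mathcal C$ is selected with probability $u_r^i\alpha_r(z)/\lambda$, and with the remaining probability nothing happens. The path is killed when it leaves $J$.

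Over interval $k$ this process has kernel $E_i^k$. Conditioned on the absence of rings, it has kernel $D_0^k$. Hence $D_i^k$ is the kernel obtained when the number of rings is drawn from the probability distribution
\[
\big(\mathrm{Poisson}(\lambda h_k)-(1-p_k)\delta_0\big)/p_k
\]
and the rings are placed uniformly in the interval. The mean number of rings is then $\max\{1,\lambda h_k\}$.

To estimate $\Phi(\mu)$, draw $X_k\sim\mu_k$ and simulate the kernels $D^k_{X_k}$ in succession. Record $(\one+l(Z(T)))/2$, with $l$ replaced by zero on killed paths. The result lies in $[0,1]^d$ and has mean $\Phi(\mu)$. The expected number of events in one run is at most $\rho T+K+\Lambda$. By Hoeffding's inequality, an average of $O(\zeta^{-2}\log(2/\beta'))$ runs has error at most $\zeta$, except with probability $\beta'$.

Theorem~\ref{thm:cover}, with failure probability $\beta/2$, applies to the ideal routine that replaces every inaccurate average by the exact value. Take $\beta'$ to be $\beta/2$ divided by the bound on the number of evaluations. The actual and the ideal computations then coincide except with probability $\beta/2$.
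\end{proof}

\begin{remark}[Relation to the hyperplane bound]
Let $d=2$ and scale both coordinates of $l$ to have maximum one on $J$. For a slope $\gamma$, write $\gamma^-=\max\{0,-\gamma\}$ and $\bar v(\gamma)=\max_\sigma(\bar y_2(\sigma)-\gamma\bar y_1(\sigma))$. In these units the half-plane of \cite[Theorem~3]{PVL} is
\[
v_2-\gamma v_1\le\bar v(\gamma)+\frac{2\varepsilon}{1-\varepsilon}(1+\gamma^-).
\]
By \eqref{eq:support}, every $v\in\cR^{out}$ satisfies
\[
v_2-\gamma v_1\le\bar v(\gamma)+\varepsilon(1+\gamma^-)+\eta(1+|\gamma|).
\]
Thus $\cR^{out}$ lies in the interior of that half-plane whenever $\eta\le\varepsilon/(1+|\gamma|)$. Letting $\eta\to0$ recovers the theorem of \cite{PVL} with less than half of its shift.
\end{remark}

\begin{remark}[Finding $\varepsilon$]
The computation of $\cL$ does not use Assumption~\ref{ass:fsp}. If the constant function $1$ is added to the outputs, then $1-\min_{\sigma\in\cL}\one^\top\bar P(T;\sigma)+\eta$ bounds the mass lost under every signal. It exceeds the best such bound by at most $\eta$.
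\end{remark}

\subsection{Unconditional moments and arbitrary inputs}

A second moment bound allows us to remove the conditioning on $J$.

\begin{corollary}[Unconditional moments]
In the setting of Theorem~\ref{thm:main}, suppose that $\E[l_j(Z(T))^2]\le B$ for all $j$ and $\sigma$. Then the set of reachable values of $\E[l(Z(T))]$ is at Hausdorff distance at most $\eta+\sqrt{B\varepsilon}$ from $\{\bar y(\sigma)\mid\sigma\in\cL\}$.
\end{corollary}

\begin{proof}
The difference $\E[l_j(Z(T))]-\bar y_j(\sigma)$ is the integral of $l_j(Z(T))$ over the paths that do not stay in $J$. By the Cauchy--Schwarz inequality it lies in $[0,\sqrt{B\varepsilon}]$. The claim follows because $\cL$ is an $\eta$-cover of $\bar y$.
\end{proof}

Since the cost is polynomial in $K$, we can also afford a grid fine enough to represent all inputs.

\begin{corollary}[Measurable inputs]
Admit all measurable inputs $u:[0,T]\to\conv(\mathcal U)$, and suppose that the FSP loses mass at most $\varepsilon<1$ under each of them. Let $\rho$ be as in Theorem~\ref{thm:main}, and let $\cL$ be an $\eta$-cover of $\bar y$ for the uniform grid with
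\[
K=\big\lceil8\rho^2T^2/\eta+16d\Lambda^2/\eta^2\big\rceil
\]
intervals. Then \eqref{eq:sandwich} holds for the reachable set of all these inputs, with $2\eta$ in place of $\eta$ both there and in $\cR^{out}$.
\end{corollary}

\begin{proof}
Let $h=T/K$ and fix an input $u$. We have $\|F(u(t))\|_1\le2\rho$, and the propagators are contractions. Hence the propagator $W_k$ over interval $k$ satisfies
\[
\Big\|W_k-\Id-\int_{t_{k-1}}^{t_k}F(u(t))\,dt\Big\|_1\le2\rho^2h^2 .
\]
Write the average of $u$ over this interval as $\sum_iw_k(i)u^i$, with $w_k$ a probability vector. The same estimate holds for the constant inputs and $F$ is affine, so
\[
\textstyle\|W_k-\sum_iw_k(i)e^{hF(u^i)}\|_1\le4\rho^2h^2 .
\]
Let $f=(\one+\bar y)/2$ be the sampled map used in the proof of Theorem~\ref{thm:main}. By telescoping, the truncated output of $u$ is within $4\rho^2T^2/K\le\eta/2$ of $2f(w)-\one$. Proposition~\ref{prop:round}, with $\zeta=0$, gives a signal whose truncated output is within $2\Lambda\sqrt{d/K}\le\eta/2$ of the latter point. Thus the truncated output of $u$ is within $2\eta$ of $\bar y(\sigma')$ for some $\sigma'\in\cL$. The proofs of Proposition~\ref{prop:trunc} and of \eqref{eq:sandwich} now apply unchanged.
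\end{proof}

\section{Analysis of single cell realizations}\label{sec:single}

For a target set $\mathcal T\subseteq\N^S$, let $\mathcal P(\sigma):=\Prob[Z(T)\in\mathcal T]$. In \cite[Theorem~4]{PVL}, the exact solution of a MILP gives a signal that maximizes $\mathcal P$ up to $2\varepsilon$. A cover gives the following.

\begin{theorem}[Reaching a target]
Under Assumptions~\ref{ass:input} and~\ref{ass:fsp}, a signal $\hat\sigma$ with
\[
\mathcal P(\hat\sigma)\ge\max_\sigma\mathcal P(\sigma)-\varepsilon-\eta
\]
can be computed with the cost and the success probability of any of the three alternatives in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Let $l$ be the indicator of $\mathcal T$. The paths that do not stay in $J$ have probability at most $\varepsilon$, so $\bar y\le\mathcal P\le\bar y+\varepsilon$. Compute an $\eta/2$-cover of $\bar y$, evaluate $\bar y$ on it within $\eta/4$, and let $\hat\sigma$ have the largest estimate. Then
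\[
\mathcal P(\hat\sigma)\ge\bar y(\hat\sigma)\ge\max_\sigma\bar y(\sigma)-\eta\ge\max_\sigma\mathcal P(\sigma)-\varepsilon-\eta.\qedhere
\]
\end{proof}

\section{A family of hard networks}\label{sec:hard}

Call an instance \emph{elementary} if it has the following properties. All reactions obey mass action kinetics and have order at most two. There is one controlled reaction, of order zero, and $\mathcal U=\{0,1\}$. The only output is the copy number of a species that never has more than one molecule. The FSP is given explicitly and $\varepsilon\le\eta$.

On such instances Theorem~\ref{thm:main} estimates $\max_\sigma y(\sigma)$ within $3\eta$ in randomized time $\exp(O(\Lambda^2/\eta^2))\poly(n)$. A smaller power would have the following consequence.

\begin{theorem}[Conditional optimality of the exponent]\label{thm:hard}
Let $0<\delta<1$. Suppose that an algorithm estimates $\max_\sigma y(\sigma)$ within $3\eta$, with probability at least $2/3$, on all elementary instances in time
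\[
\exp\big(O((\Lambda/\eta)^{2-\delta})\big)\poly(n).
\]
Then 3-SAT with $m$ clauses can be decided with bounded error in time $\exp(O(m^{1-\delta/3}))$. The conclusion also holds if the algorithm works only for $\Lambda=1$, or only for $\eta\ge\eta_0$, where $\eta_0>0$ is a suitable absolute constant.
\end{theorem}

The hypothesis that no such 3-SAT algorithm exists is weaker than the randomized exponential time hypothesis, which we do not use. See \cite{SH} for weaker hypotheses of this kind.

We need one known reduction. It follows from the nearly linear PCP theorem \cite{Din} and the linear size reductions of \cite{PY}; see also \cite[Section~6]{FLP}. There are constants $\Delta$ and $\varrho>0$, and a polynomial time map from 3-CNF formulas with $m$ clauses to pairs consisting of a graph and a number $c_0$, with the following properties. The graph has $N\le m(\log m)^{O(1)}$ vertices, all of degree between $1$ and $\Delta$. Its maximum cut $c^\star$ is at least $c_0$ if the formula is satisfiable, and at most $(1-\varrho)c_0$ otherwise.

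\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix a rational $\chi\in(0,1/10]$, sufficiently small in terms of $\varrho$. It suffices to estimate $c^\star$ with relative error $O(\chi)$, where the implied constant is absolute. We may assume that $N$ is large. Let $\Lambda$ be any integer in $[1,\sqrt N]$. In this proof, constants $C$ depend only on $\Delta$ and $\chi$.

\emph{Step 1: a bilinear form.} The number $E$ of edges satisfies $N/2\le E\le\Delta N/2$, and $c^\star\ge E/2\ge N/4$. Let $B\in\{0,\pm1\}^{E\times N}$ be an oriented incidence matrix, so that $\|B\|_2^2\le2\Delta$. Put $N':=\lceil4\Delta/\chi^2\rceil N$. Draw an $N'\times E$ matrix $G$ of independent uniform signs and set $A:=GB$. All entries of $A$ are at most $\Delta$ in absolute value.

Let $s_c$ be the mean absolute value of a sum of $c$ independent uniform signs. It is nondecreasing in $c$ and asymptotic to $\sqrt{2c/\pi}$. If $x\in\{\pm1\}^N$ cuts $c$ edges, then $\E\|Ax\|_1=2N's_c$. Changing one entry of $G$ changes $\|Ax\|_1$ by at most $4$. By the bounded differences inequality, $\|Ax\|_1$ deviates from its mean by more than $\chi N'\sqrt N$ with probability at most
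\[
2\exp\big(-\chi^2N'N/(8E)\big)\le2e^{-N}.
\]
We take a union bound over the $2^N$ vectors $x$. We also use the standard bound $\|G\|_2=O(\sqrt{N'}+\sqrt E)$, valid with probability $1-o(1)$ \cite[Theorem~4.4.5]{Ver}. It follows that, with probability $1-o(1)$, we have $\|A\|_2\le C\sqrt N$ and the number
\[
V:=\max_{\|x\|_\infty,\|x'\|_\infty\le1}x'^\top Ax=\max_{x\in\{\pm1\}^N}\|Ax\|_1
\]
satisfies
\begin{equation}\label{eq:V}
\bigg|\frac{V}{N'\sqrt{8c^\star/\pi}}-1\bigg|\le2\chi,\qquad V\ge N^{3/2}.
\end{equation}
Fix such a matrix $A$. It remains to estimate $V$.

\emph{Step 2: a bounded function of Poisson counts.} Take $K_0:=2N+2N'$ time intervals of unit length, followed by one more. Thus $T=K=K_0+1$. Put $\lambda:=\Lambda/T$, so that $1/C\le\lambda N\le\Lambda$ and $\lambda\le1$.

Assign two of the first $K_0$ intervals, labelled $+$ and $-$, to each column of $A$, and two to each row. For an input $u\in\{0,1\}^K$, subtracting the $-$ entry from the $+$ entry in each pair gives vectors $x\in\{0,\pm1\}^N$ and $x'\in\{0,\pm1\}^{N'}$. All such vectors occur, so the maximum of $x'^\top Ax$ over the inputs is $V$.

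Let $Y_k\sim\mathrm{Poisson}(\lambda u_k)$, $k\in[K_0]$, be independent. Let $\xi\in\mathbb Z^N$ be the vector of differences of the counts in the column pairs. Its entries are independent, with means $\lambda x_v$ and variances at most $2\lambda$.

Give each event counted in the interval $\pm$ of row $j$ the value $\pm(A\xi)_j$ and an independent uniform mark in $[0,1]$. Let $U(\tau)$ be the sum of the values with mark at most $\tau$. For an integer constant $b$, chosen below, let $\tau^\star$ be the first $\tau$ with $|U(\tau)|>b\Lambda$, or $1$ if there is none. Define
\[
\Xi(Y):=\E[U(\tau^\star)\mid Y]\cdot1_{\{\|\xi\|_1\le b\Lambda\}} .
\]
The conditional expectation is an average over the orderings of the marks, so the function $\Xi$ does not depend on $u$. Every jump of $U$ is at most $\Delta\|\xi\|_1$ in absolute value. Hence $|\Xi|\le(1+\Delta)b\Lambda$.

Given $\xi$, the process $U$ is compound Poisson, with drift $D:=\lambda x'^\top A\xi$ and variance rate at most $2\lambda\|A\xi\|_2^2$. We have $\E[D]=\lambda^2x'^\top Ax$ and
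\begin{align*}
\E[D^2]&\le\lambda^2\|A^\top x'\|_2^2(\lambda^2N+2\lambda)\le C\lambda^4N^3,\\
\lambda\E\|A\xi\|_2^2&\le C\lambda N^2(\lambda^2+2\lambda)\le C\Lambda^2 .
\end{align*}
Also $\lambda^4N^3\le\Lambda^4/N\le\Lambda^2$. Doob's inequality for the martingale $U(\tau)-D\tau$ therefore gives $\E[\sup_\tau U(\tau)^2]\le C\Lambda^2$. Since $\E\|\xi\|_1\le2\lambda N\le\Lambda$, the event
\[
\mathcal B:=\{\tau^\star<1\}\cup\{\|\xi\|_1>b\Lambda\}
\]
has probability at most $C/b^2+1/b$.

Optional stopping gives $\E[U(\tau^\star)\mid\xi]=D\,\E[\tau^\star\mid\xi]$. Consequently, for $b$ large enough,
\begin{align*}
\big|\E[\Xi(Y)]-\lambda^2x'^\top Ax\big|
&\le\E[|D|1_{\mathcal B}]\\
&\le\big(\E[D^2]\,\Prob[\mathcal B]\big)^{1/2}\le\chi\lambda^2N^{3/2}
\end{align*}
for every input. Put
\[
r(Y):=\frac12+\frac{\Xi(Y)}{2(1+\Delta)b\Lambda},\qquad
\vartheta:=\frac{\lambda^2}{2(1+\Delta)b\Lambda}.
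\]
Then $r$ takes values in $[0,1]$, and by \eqref{eq:V},
\begin{equation}\label{eq:gap}
\Big|\max_u\E[r(Y)]-\frac12-\vartheta V\Big|\le\chi\vartheta V,\quad
\vartheta V\ge\frac{\Lambda}{C\sqrt N}.
\end{equation}

\emph{Step 3: the network.} Let $R_0:=\lceil4\sqrt N\rceil$ and $\rho_0:=N^7$. The species are $X$, $W$ and $Q_{c,q}$, where $0\le c\le\rho_0K_0$ and $q\in\N^{K_0}$ satisfies $\|q\|_1\le R_0$. The index $c$ is a clock and $q$ is a record of counts. The initial state is one molecule of $Q_{0,0}$. The reactions are
\begin{align*}
\emptyset&\xrightarrow{\lambda u(t)}X,&
Q_{c,q}&\xrightarrow{\rho_0}Q_{c+1,q},\\
Q_{\rho_0K_0,q}&\xrightarrow{\rho_0r(q)}W,&
X+Q_{c,q}&\xrightarrow{\rho_0}Q_{c,q+e_k},\\
Q_{\rho_0K_0,q}&\xrightarrow{\rho_0(1-r(q))}\emptyset .
\end{align*}
The reactions in the right column are present for $c<\rho_0K_0$. In the bimolecular one, $\|q\|_1<R_0$ and $k=\lfloor c/\rho_0\rfloor+1$. The output is the copy number of $W$, and the control budget is $\lambda T=\Lambda$.

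Let $J$ consist of the states with at most $R_0$ molecules of $X$ and at most one other molecule. Leaving $J$ requires more than $R_0$ births of $X$. This has probability at most $2^{-R_0}e^\Lambda\le e^{-\sqrt N}$, so Assumption~\ref{ass:fsp} holds with $\varepsilon=N^{-2}$.

There are at most $(K_0+1)^{R_0}$ records $q$, and each $r(q)$ is a rational average over at most $R_0!$ orderings. The network and its FSP can thus be written down in time $\exp(O(\sqrt N\log N))$.

We claim that, uniformly in the input,
\begin{equation}\label{eq:sim}
y(\sigma)=\E[r(Y)]+O(N^{-3/2}).
\end{equation}
Let $Y_k$ be the number of births in interval $k$. Drive the clock by a Poisson process $\Pi$ of rate $\rho_0$. Its tick number $\rho_0K_0+1$ triggers the final reaction, whose outcome is decided by an independent uniform variable. Give each molecule of $X$ its own Poisson timer of rate $\rho_0$, at whose rings it reacts if a reaction is available. With $\theta:=N^{-2}$, exclude the following events.
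\begin{itemize}
\item $\sup_{t\le T}|\Pi(t)/\rho_0-t|>\theta$. By Doob's inequality, this has probability at most $T/(\rho_0\theta^2)=O(N^{-2})$.
\item A birth occurs within $2\theta$ of an integer time. This has probability at most $4\theta\Lambda=O(N^{-3/2})$.
\item Some timer first rings more than $\theta$ after the birth of its molecule. This has probability at most $\Lambda e^{-\rho_0\theta}$.
\item There are more than $R_0$ births.
\end{itemize}
Outside these events, a molecule born in interval $k\le K_0$ reacts at a time when $\Pi/\rho_0\in(k-1,k)$, and so it is recorded in $q_k$. The final reaction occurs by time $K_0+2\theta$, before any birth in the last interval. The final record is therefore $Y$. Conditioning on $Z(T)\in J$ changes the mean of $W$ by at most $\varepsilon$, and \eqref{eq:sim} follows.

\emph{Step 4: conclusion.} Take $\eta:=c_1\Lambda/\lceil\sqrt N\rceil$, where the rational constant $c_1>0$ is so small that $3\eta\le\chi\vartheta V$. This is possible by \eqref{eq:gap}. For large $N$ we have $\varepsilon\le\eta$, so the instance is elementary. By \eqref{eq:gap} and \eqref{eq:sim}, an estimate of $\max_\sigma y(\sigma)$ within $3\eta$ determines $V$ with relative error at most $3\chi$. By \eqref{eq:V}, it determines $c^\star$ with relative error $O(\chi)$.

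Since $\Lambda/\eta=O(\sqrt N)$, the total running time is
\[
\exp\big(O(N^{1-\delta/2}+\sqrt N\log N)\big)\le\exp\big(O(m^{1-\delta/3})\big).
\]
The success probability is at least $2/3-o(1)$ and can be amplified by repetition. The two restricted versions follow by taking $\Lambda=1$, or $\Lambda=\lfloor\sqrt N\rfloor$ and $\eta_0=c_1/2$.
\end{proof}

\begin{remark}
The reduction works for every integer $\Lambda\in[1,\sqrt N]$. Under the same hypothesis on 3-SAT, the choice $\Lambda=\lfloor N^{1/4}\rfloor$ also excludes the running time $\exp(O(\Lambda^2+\eta^{-2}))\poly(n)$.
\end{remark}

\section{Conclusion}

Under the assumptions of the hyperplane method of \cite{PVL}, the possibly nonconvex reachable set of a fixed number of scaled conditional moments can be approximated from both sides within $\varepsilon+\eta$. For a fixed number of input values, the exponential part of the randomized running time depends only on $\Lambda/\eta$, and its power $2$ is optimal under the stated hypothesis on 3-SAT. We leave open whether a deterministic algorithm can match the randomized bound, and whether the factor $\log^2I$ in the exponent is necessary.

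\end{document}
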